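# A short convergence proof for multi-step prox-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Kaplan and Tichatschke (1997) for multi-step prox-regularization of solvable convex problems in a Hilbert space. We keep their conditions on the approximation errors, the stopping thresholds and the starting point. One misprinted Lipschitz constant is corrected, and an example shows that the correction is necessary. A single non-increasing quantity shows that the inner loops terminate, that the iterates stay in the prescribed ball, and that they converge weakly to a solution. Convergence is strong if the operator in the proximal term is compact. The same proof covers their theorem on inner approximations of the feasible set.

*Keywords:* prox-regularization, ill-posed variational inequalities, semidefinite proximal term, Fejér monotonicity

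*MSC 2020:* 65K10, 65J20, 49J40, 90C25

## 1. Introduction

The proximal point method goes back to MARTINET [11] and ROCKAFELLAR [14]. KAPLAN/TICHATSCHKE [6], [7] combined it with successive discretization. In their *multi-step regularization* (MSR-method), inexact proximal steps are repeated on one discretization level until a step is short, and only then is the level changed. In [8] they allowed the proximal term to be the square of a seminorm, which includes regularization on a subspace and regularization in a weaker norm. The main result of that paper is the convergence theorem [8, Theorem 2.5]. Its companion [8, Theorem 3.4] treats inner approximations of the feasible set.

Later work includes KAPLAN/TICHATSCHKE [9], where the approximation is improved after every step. Semidefinite proximal terms are studied by BREDIES/CHENCHENE/LORENZ/NALDI [2], XUE/ZHANG [15] and LI/ROCKAFELLAR/SUN [10] for a fixed operator, without discretization levels.

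The proof in [8] has several stages. Termination of the inner loops and boundedness are referred to a lemma of [7]. The corresponding argument, written out in [8, Lemma 3.2], carries five estimates from level to level. The inner-loop estimates are then derived again for an arbitrary solution. A lemma of POLYAK [13] is applied to the starting points of the levels, and the other iterates are enclosed between these. Strong convergence requires a further expansion of the objective functional.

Two observations shorten this.

* The distance to a discretized solution, plus the error allowance of the levels not yet finished, is non-increasing along the *whole* sequence of iterates. One induction therefore gives termination, boundedness and convergence of the distances to solutions. Neither of the two lemmas just mentioned is needed.
* Strong convexity bounds the *norm* of the new error by the *seminorm* of the old one. This replaces the one-step calculation of [8, Lemma 2.3]. It also turns weak into strong convergence at once when the operator in the proximal term is compact. The two theorems of [8] assume finite rank for this conclusion.

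The ingredients are not new. The norm, the comparison points and the decrement on an inner step come from [8]. The three-point inequality is classical (GÜLER [5], CHEN/TEBOULLE [3]), and a bound of the norm by the seminorm is used for a fixed operator in [2, (2.9)]. Adding the tail of an error series is a standard device for quasi-Fejér sequences (cf. COMBETTES [4]). Truncation to a ball occurs in [14], and uniqueness of the weak cluster point is the argument of OPIAL [12] (see also ARAKCHEEV/BAUSCHKE [1]). The contribution here is the choice of the monotone quantity and the resulting proof, which uses only elementary convex analysis. Our comparison is with [8], the only proof of these theorems that we have been able to examine.

## 2. The MSR-method and its convergence

Let $K$ be a closed convex subset of a real Hilbert space $Y$. The problem

$$\min\{J(u):\ u\in K\},\qquad J(u)=\tfrac12a(u,u)+j(u)-\langle f,u\rangle, \tag{2.1}$$

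is assumed to have a non-empty solution set $U^\star$. Its optimal value is denoted by $J^\star$.

**Assumption 2.1.**

(i) $j$ is convex and lower semicontinuous, and $f\in Y'$.

(ii) $a$ and $b$ are symmetric bilinear forms on $Y$, both of norm at most $M$, and $a(u,u)\ge b(u,u)\ge0$.

(iii) $\mathcal P$ is a linear operator from $Y$ into a Hilbert space $H$, and $p(u):=\|\mathcal Pu\|_H\le c\|u\|_Y$.

(iv) For some $\beta>0$ and all $u\in Y$,

$$|u|^2:=\tfrac12b(u,u)+p(u)^2\ge\beta\|u\|_Y^2. \tag{2.2}$$

Thus $|\cdot|$ is an equivalent Hilbert norm, $p\le|\cdot|$, and $\beta\le\frac12M+c^2$ (we exclude $Y=\{0\}$). Distances, balls and Lipschitz constants refer to $|\cdot|$. In [8], $\mathcal P$ is an orthoprojector onto a subspace $Y_1\subset Y$, followed by a continuous embedding of $Y$ into $H$.

### 2.1. The scheme

The data of level $i=1,2,\dots$ are a non-empty closed convex set $K_i\subset Y$, a convex Gâteaux differentiable functional $j_i:Y\to\mathbb R$, and numbers $\delta_i>0$, $\varepsilon_i\ge0$. Let $J_i$ be $J$ with $j_i$ in place of $j$. A starting point $u^{1,0}$ is given.

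In step $s=1,2,\dots$ of level $i$, let $\bar u^{i,s}$ be the minimizer on $K_i$ of

$$\Psi(u)=J_i(u)+p(u-u^{i,s-1})^2, \tag{2.3}$$

and let $u^{i,s}$ be any point with

$$\|\nabla\Psi(u^{i,s})-\nabla\Psi(\bar u^{i,s})\|_{Y'}\le\beta\big(\tfrac12M+c^2\big)^{-1/2}\varepsilon_i. \tag{2.4}$$

If $p(u^{i,s}-u^{i,s-1})>\delta_i$, the level continues. Otherwise it ends, and we set $s(i)=s$ and $u^{i+1,0}=u^{i,s}$. The iterates are always ordered as they are computed.

**Lemma 2.2.** *Under Assumption 2.1, the functional (2.3) has a unique minimizer $y$ on each non-empty closed convex set $C$, and*

$$\Psi(y)+|y-v|^2\le\Psi(v)\qquad\text{for all }v\in C. \tag{2.5}$$

*Moreover, (2.4) implies $|u^{i,s}-\bar u^{i,s}|\le\frac12\varepsilon_i$.*

*Proof.* Up to a continuous affine term, $\Psi(u)-|u|^2$ equals $\frac12(a-b)(u,u)+j_i(u)$, which is convex. Hence

$$\Psi(v)\ge\Psi(u)+\langle\nabla\Psi(u),v-u\rangle+|v-u|^2\qquad(u,v\in Y). \tag{2.6}$$

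So $\Psi$ is coercive and weakly lower semicontinuous, and it has a minimizer $y$ on $C$. Since $\langle\nabla\Psi(y),v-y\rangle\ge0$ on $C$, we obtain (2.5) and uniqueness.

Adding (2.6) to the same inequality with $u$ and $v$ exchanged gives

$$2|u-v|^2\le\|\nabla\Psi(u)-\nabla\Psi(v)\|_{Y'}\,\beta^{-1/2}|u-v|.$$

The right side of (2.4) is at most $\beta^{1/2}\varepsilon_i$, and the last assertion follows. □

### 2.2. The convergence theorem

Write $S_t=\{u:|u|\le t\}$ and $\varrho(A,B)=\sup_{v\in A}\inf_{u\in B}|v-u|$. Fix $r\ge r^\star>0$ and put

$$Q=K\cap S_r,\qquad Q_i=K_i\cap S_r,\qquad Q'=U^\star\cap S_{r^\star}.$$

**Assumption 2.3.**

(i) $|u^{1,0}|\le r^\star/4$, and some $w_0\in U^\star$ satisfies $|w_0|\le r^\star/8$.

(ii) For all $i$, we have $|j-j_i|\le\sigma_i$ on $S_r$, $\ \varrho(Q_i,Q)\le\varphi_i$ and $\varrho(Q',Q_i)\le\varphi_i$.

(iii) $J$ is Lipschitz continuous on $S_r$ with constant $\nu$.

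The value of $\nu$ printed in [8] is discussed in Remark 2.5. We abbreviate

$$e_i=\tfrac12\varepsilon_i,\qquad\eta_i=(2\nu\varphi_i+2\sigma_i)^{1/2},\qquad R_i=\sum_{k\ge i}(\eta_k+e_k+2\varphi_k).$$

The two conditions in the next theorem are (2.22) and (2.23) of [8].

**Theorem 2.4** (cf. [8, Theorem 2.5]). *Let Assumptions 2.1 and 2.3 hold, and suppose that*

$$\gamma_i:=\frac{(\delta_i-e_i)^2-\eta_i^2}{4r}-e_i>0\quad\text{for all }i, \tag{2.7}$$

$$R_1<\tfrac12r^\star. \tag{2.8}$$

*Then:*

(i) *$s(i)<\infty$ for every $i$;*

(ii) *$|u^{i,s}|<r^\star$ and $|\bar u^{i,s}|<r^\star$ for all $(i,s)$;*

(iii) *$\{u^{i,s}\}$ converges weakly to some $u^\star\in U^\star$, and $J(u^{i,s})\to J^\star$;*

(iv) *if $\mathcal P$ is compact, in particular if $\dim Y_1<\infty$, then $u^{i,s}\to u^\star$ in the norm of $Y$.*

*Proof.* Since $e_i<r$, (2.7) gives $(\delta_i-e_i)^2>e_i^2$, and so $\delta_i>e_i$.

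For $w\in Q'$, let $v_i=v_i(w)$ be the point of $Q_i$ nearest to $w$. By Assumption 2.3, $J_i(v_i)\le J^\star+\nu\varphi_i+\sigma_i$, while $J_i\ge J^\star-\nu\varphi_i-\sigma_i$ on $Q_i$. Thus

$$|v_i-w|\le\varphi_i,\qquad J_i(v_i)-J_i(u)\le\eta_i^2\quad\text{for all }u\in Q_i. \tag{2.9}$$

*Step 1: the monotone quantity.* Number the iterates consecutively as $u_0=u^{1,0},u_1,u_2,\dots$; this makes sense even if some level never ends. From now on, $i=i(n)$ is the level on which $u_{n+1}$ is computed from $u_n$.

Let $y_n$ minimize $J_i+p(\cdot-u_n)^2$ on $Q_i$. Inequality (2.5) with $v=v_i$ reads

$$|y_n-v_i|^2+p(y_n-u_n)^2\le p(u_n-v_i)^2+J_i(v_i)-J_i(y_n). \tag{2.10}$$

In particular, by (2.9),

$$|y_n-v_i|\le p(u_n-v_i)+\eta_i. \tag{2.11}$$

Define

$$E_n(w)=|u_n-v_i|-\varphi_i+R_i. \tag{2.12}$$

Recall that $R_i=R_{i+1}+\eta_i+e_i+2\varphi_i$ and $p\le|\cdot|$. The triangle inequality and (2.11) give

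$$|u_n-w|\le E_n(w)\le|u_n-w|+R_i, \tag{2.13}$$

$$|y_n-w|+e_i+R_{i+1}\le E_n(w). \tag{2.14}$$

*Step 2: the induction.* We show that for all $n$

$$|w_0|+E_n(w_0)<r^\star. \tag{2.15}$$

For $n=0$, the left side is at most $2|w_0|+|u_0|+R_1<r^\star$.

Assume (2.15) for some $n$. Then (2.13) and (2.14) with $w=w_0$ yield $|u_n|<r^\star$ and $|y_n|+e_i<r^\star$. So $y_n$ is interior to $S_r$, and by convexity it is the minimizer on all of $K_i$. It is therefore the exact point $\bar u^{i,s}$ of this step, and $|u_{n+1}-y_n|\le e_i$ by Lemma 2.2. Now let $w\in Q'$ be arbitrary.

If the level ends with this step, then (2.13) for $n+1$ and (2.14) give

$$E_{n+1}(w)\le|u_{n+1}-w|+R_{i+1}\le E_n(w).$$

If the level continues, then $p(y_n-u_n)>\delta_i-e_i>0$, and (2.9), (2.10) give

$$|u_n-v_i|^2-|y_n-v_i|^2\ge(\delta_i-e_i)^2-\eta_i^2=4r(\gamma_i+e_i).$$

Both distances on the left are at most $2r$, so they differ by at least $\gamma_i+e_i$. Hence $|u_{n+1}-v_i|\le|u_n-v_i|-\gamma_i$, that is,

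$$E_{n+1}(w)\le E_n(w)-\gamma_i.$$

In both cases (2.15) passes to $n+1$. This proves (ii) and shows that $E_n(w)$ is non-increasing for every $w\in Q'$. As $E_n(w)\ge0$, no level can continue forever. This proves (i), and so $i(n)\to\infty$.

*Step 3: the limit.* Let $w\in Q'$ and $\ell(w)=\lim E_n(w)$. Since $R_i\to0$, (2.13) shows that $|u_n-w|\to\ell(w)$. Since $v_i\to w$ and $y_n-u_{n+1}\to0$, both $|u_n-v_i|$ and $|y_n-v_i|$ also tend to $\ell(w)$. By (2.9) and (2.10),

$$-\eta_i^2\le J_i(y_n)-J_i(v_i)\le|u_n-v_i|^2-|y_n-v_i|^2\to0.$$

As $\sigma_i\to0$ and $J$ is Lipschitz continuous on $S_r$, it follows that $J(u_n)\to J^\star$. Also $\operatorname{dist}(u_n,K)\to0$, because $y_n\in Q_i$. Both $J$ and $\operatorname{dist}(\cdot,K)$ are weakly lower semicontinuous, so every weak cluster point of $\{u_n\}$ lies in $Q'$.

Let $w$ and $w'$ be two such points. The expression $|u_n-w|^2-|u_n-w'|^2$ converges, and it is a continuous affine function of $u_n$. Its limit therefore equals both $-|w-w'|^2$ and $|w-w'|^2$, so $w=w'$. The bounded sequence $\{u_n\}$ thus converges weakly to some $u^\star\in Q'$, which proves (iii).

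If $\mathcal P$ is compact, then $p(u_n-u^\star)\to0$. For $w=u^\star$ the right side of (2.11) then tends to $0$. Hence $\ell(u^\star)=0$, which is (iv). □

**Remark 2.5.** In [8], $j$ has a Lipschitz constant $\bar\nu$ on $S_r$, and $\nu$ is printed as $M\beta^{-1/2}r+\|f\|_*+\bar\nu$, where $\|\cdot\|_*$ is the norm dual to $|\cdot|$. The proof there uses this number as a Lipschitz constant of $J$. Since $|a(u,v)|\le M\beta^{-1}|u||v|$, the exponent should be $-1$. Theorem 2.4 applies to the corrected number. It also applies to the printed one whenever that is a Lipschitz constant, for instance if $\beta\ge1$.

Without this correction, assertion (ii) is false. Let $H$ be the Euclidean plane, and let $Y=K=\mathbb R^2$ with $\|\cdot\|_Y=10^5\|\cdot\|_H$. Take

$$\mathcal P=I,\quad b=0,\quad f=0,\quad j=j_i=0,\quad a(x,z)=10^4x_1z_1,\quad r=r^\star=1.$$

Then $|\cdot|$ is the Euclidean norm, $M=10^{-6}$ and $\beta=10^{-10}$, so the printed number is $1/10$. Choose $u^{1,0}=0$, $\sigma_i=\varepsilon_i=0$, $\delta_i=1$, and

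$$K_1=\{((2-t)/50,\ t):t\in\mathbb R\},\quad\varphi_1=\tfrac18,\qquad K_i=\mathbb R^2,\quad\varphi_i=0\quad(i\ge2).$$

Each $(0,\tau)\in Q'$ lies within $1/8$ of the point of $Q_1$ with $t=0.9\tau$. Thus Assumption 2.3(i), (ii) holds, and so do (2.7) and (2.8) with $1/10$ in place of $\nu$. But the first step minimizes $\frac{5001}{2500}(2-t)^2+t^2$. This gives $t>4/3$, so $|\bar u^{1,1}|>r^\star$.

## 3. The case $K_i\subset K$

For inner approximations, [8] requires smallness of the error series only at one solution. No new argument is needed for this. In this section the balls $S_t$ are centred at a fixed $u^{\star\star}\in U^\star$, and $Q_i$, $Q'$ are defined with these balls.

**Theorem 3.1** (cf. [8, Theorem 3.4]). *Let Assumption 2.1 hold, let $r_0\le r^\star\le r$ and $u^{1,0}\in S_{r^\star/4}$. Let $J$ have Lipschitz constants $\nu_0$ on $S_{r_0}$ and $\nu$ on $S_r$, with $0<\nu_0\le\nu$. Suppose that, for some constant $c_0$ and all $i$,*

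$$K_i\subset K,\qquad\operatorname{dist}(u^{\star\star},K_i)\le\varphi_i\le r_0,\qquad\varrho(Q',Q_i)\le\bar\varphi_i\le c_0\varphi_i,$$

*that $|j-j_i|\le\sigma_i$ on $S_r$, and that*

$$(\delta_i-e_i)^2>\nu\bar\varphi_i+2\sigma_i+4re_i, \tag{3.1}$$

$$\sum_{k\ge1}\big((\nu_0\varphi_k+2\sigma_k)^{1/2}+e_k+2\varphi_k\big)<\tfrac12r^\star. \tag{3.2}$$

*Then assertions (i), (iii) and (iv) of Theorem 2.4 hold, and all $u^{i,s}$ and $\bar u^{i,s}$ lie in the interior of $S_{r^\star}$.*

*Proof.* A translation preserves the form of the problem and of the scheme, so we may take $w_0=u^{\star\star}=0$. As before, $\delta_i>e_i$. Apart from this, Steps 1–3 use only the following facts:

* (2.9), $\gamma_i>0$ and $R_1<\infty$, for each $w\in Q'$ separately;
* $2|w_0|+|u_0|+R_1<r^\star$, for $w=w_0$;
* $\sigma_i\to0$, $\varrho(Q_i,K)\to0$, and the Lipschitz continuity of $J$ on $S_r$.

In particular, the pair $(\varphi_i,\eta_i^2)$ in (2.9), and with it $\gamma_i$ and $R_i$, may depend on $w$.

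The facts in the third item are immediate. Since $K_i\subset K$, we have $J_i\ge J^\star-\sigma_i$ on $Q_i$. Hence for $w\ne w_0$, (2.9) holds with the pair

$$(\bar\varphi_i,\ \nu\bar\varphi_i+2\sigma_i).$$

The point of $K_i$ nearest to $w_0$ lies in $S_{r_0}$, so it is $v_i(w_0)$. Hence for $w=w_0$, (2.9) holds with the pair

$$(m_i,\ \nu_0m_i+2\sigma_i),\qquad m_i=\min\{\varphi_i,\bar\varphi_i\}.$$

In both cases (3.1) gives $\gamma_i>0$. By (3.2), $R_1<r^\star/2$ for $w=w_0$. For the other $w$, (3.2), $\bar\varphi_i\le c_0\varphi_i$ and $\nu_0>0$ give $R_1<\infty$. □

**Remark 3.2.** Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $\mathcal P$ be the embedding of $Y=[H^1(\Omega)]^2$ into $H=[L_2(\Omega)]^2$. This is the weak regularization applied to the friction problem in [8, Section 5.2]. Here $\mathcal P$ has infinite rank, but it is compact by Rellich's theorem. So whenever the hypotheses of Theorem 3.1 hold, the iterates converge in $[H^1(\Omega)]^2$. The finite element estimates needed to verify these hypotheses are not treated here.

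## 4. Concluding remarks

Summing the decrements in Step 2 bounds the work on all levels together. Under the hypotheses of Theorem 2.4,

$$\sum_{i\ge1}(s(i)-1)\gamma_i\le E_0(w_0)<r^\star.$$

A small change in $E_n$ also removes the need for $\varphi_i$ and $\sigma_i$ to have summable square roots. Put

$$A_i=\sum_{k\ge i}\eta_k^2,\qquad B_i=\sum_{k\ge i}(e_k+2\varphi_k).$$

Then Theorem 2.4 remains true if (2.8) is replaced by the weaker condition $A_1^{1/2}+B_1<\frac12r^\star$.

To see this, let $N_i(u)=(|u|^2+A_i)^{1/2}$. This function is 1-Lipschitz and lies between $|u|$ and $|u|+A_i^{1/2}$. Replace (2.12) by

$$E_n(w)=N_i(u_n-v_i)-\varphi_i+B_i.$$

By (2.9) and (2.10), $N_{i+1}(y_n-v_i)\le N_i(u_n-v_i)$. So (2.13) and (2.14) become

$$|u_n-w|\le E_n(w)\le N_i(u_n-w)+B_i,\qquad N_{i+1}(y_n-w)+e_i+B_{i+1}\le E_n(w).$$

These give the start of the induction, the localization of $y_n$ and the change of level exactly as before. While a level continues, $|u_n-v_i|$ still falls by at least $\gamma_i$, so $E_n(w)$ decreases and the level is finite. Step 3 is unchanged, with $A_i^{1/2}+B_i$ in place of $R_i$. In Theorem 3.1, the same choice of $E_n$ also admits the degenerate case $\nu_0=0$.
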